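# How fast can nonlinear classifiers approach perfect classification for log-concave functional data?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two populations of random functions that have log-concave distributions and differ only in location. When linear classifiers cannot approach zero error, nonlinear ones sometimes can, and we ask how quickly. We show that, in this situation, every classifier based on $r$ projections has error at least $\exp\{-o(r^{1/2})\}$, however the projections are chosen. More precisely, the maxima of $r^{-1}(\log \text{error})^2$ over doubly exponential ranges of $r$ are summable. The proof uses Dar's inequality, which was established in a recent preprint. Summability cannot be improved: for any summable sequence and any strictly positive definite covariance, we construct a nearly Gaussian, log-concave process for which linear or quadratic rules eventually do at least as well as that sequence prescribes, for every nonzero mean difference.

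**Keywords:** Bayes classifier, Brunn–Minkowski inequality, centroid classifier, dimension reduction, error rate, log-concave process, lower bound.

## 1 Introduction

We study what can be gained, in classifying functional data, by using more than one projection. Delaigle and Hall (2012) showed that for Gaussian populations with a common covariance the answer is nothing. They also found a dichotomy. If a certain series, formed from the mean difference and the eigenvalues of the covariance, diverges, then the error of a linear classifier can be made arbitrarily small, whether or not the data are Gaussian. If the series converges and the data are Gaussian, then all classifiers have error bounded away from zero.

The second half of this dichotomy is fragile. It fails for independent exponential scores, which are the other type of score used in the simulations of that paper. Normal and exponential scores both give log-concave processes, and so it is natural to ask what survives in the log-concave class.

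We show that there is a threshold. If some classifiers based on $r$ projections attain error $\exp(-c\,r^{1/2})$, for a fixed $c>0$ and infinitely many $r$, then linear classifiers are already asymptotically perfect. This becomes false if $c$ is replaced by any positive sequence tending to zero.

The reason can be described as follows. The logarithm of the best linear error fixes a finite budget. To reach error $\exp(-b\,r^{1/2})$ with $r$ projections, a classifier must draw an amount of order $b^2$ from that budget. The main step is to show that the same amount cannot be drawn again at a much larger value of $r$. A bound valid in each dimension separately would not give this, because in each fixed dimension the order $r^{1/2}$ is attained.

Work on perfect classification includes that of Berrendero et al. (2018), who related it to singularity of Gaussian measures; Kraus and Stefanucci (2019), who treated regularised linear rules; Dai et al. (2017), who studied nonlinear rules for independent scores; and Wakayama and Imaizumi (2021), who considered rates in terms of sample size when the series diverges. Shifts of non-Gaussian measures were studied by Shepp (1965), who showed that for independent and identically distributed scores the series criterion is necessary and sufficient when Fisher information is finite; Krugova (1997), who proved that along each direction a log-concave measure is either Skorokhod differentiable or singular to its shifts; and Eldan and Klartag (2008) and Eskenazis et al. (2026), whose gradient bound controls shifts of size $r^{-1}$ in dimension $r$. None of these results limits the speed at which the error can decrease, for a fixed shift of a general log-concave process, as $r$ grows.

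Our lower bound has one deep ingredient, the strengthening of the Brunn–Minkowski inequality conjectured by Dar (1999). It was proved in the plane by Xi and Leng (2016), and in all dimensions in the preprint arXiv:2612.29265. We state it at (A.1) and use it without proof. The construction showing sharpness does not depend on it.

## 2 Model and theory

### 2.1 Model

A function $X$, defined on a compact interval $\mathcal I$, is to be assigned to one of two equally likely populations. In $\Pi_0$ we have $X=Z$, and in $\Pi_1$ we have $X=Z+\mu$, where $\mu\in L_2(\mathcal I)$, $E(Z)=0$ and $E\|Z\|^2<\infty$. The covariance $K$ of $Z$ is strictly positive definite, with eigenvalues $\theta_j>0$ and a complete orthonormal sequence of eigenfunctions $\phi_j$. Write

$$Z=\sum_{j\ge1}\theta_j^{1/2}\xi_j\phi_j,\qquad \mu=\sum_{j\ge1}\theta_j^{1/2}\delta_j\phi_j,\qquad S=\sum_{j\ge1}\delta_j^2 .$$

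The scores $\xi_j$ are uncorrelated and have unit variance, but need not be independent. We assume that:

$$(\langle Z,\psi_1\rangle,\dots,\langle Z,\psi_r\rangle)\text{ has a log-concave density whenever }\psi_1,\dots,\psi_r\text{ are linearly independent.}\tag{2.1}$$

Let $\mathrm{err}_{\rm lin}$ be the infimum of the errors of rules that compare a single projection $\langle X,\psi\rangle$ with a threshold. These rules include the centroid classifier.

Let $\mathrm{err}_r$ be the infimum of the errors of all measurable rules based on $\langle X,\psi_1\rangle,\dots,\langle X,\psi_r\rangle$, taken also over all $\psi_1,\dots,\psi_r\in L_2(\mathcal I)$. Conditioning on the training data shows that $\mathrm{err}_r$ is a lower bound for any method that chooses its rule and its $r$ projections from an independent sample. Empirical principal components and partial least squares are examples.

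Delaigle and Hall (2012) showed that $\mathrm{err}_{\rm lin}=0$ if $S=\infty$. For Gaussian data, $\mathrm{err}_r=\mathrm{err}_{\rm lin}=1-\Phi(S^{1/2}/2)$ for all $r$. A univariate log-concave density with unit variance is bounded by 1 (Lovász and Vempala, 2007), so under (2.1) we have $\mathrm{err}_{\rm lin}\ge(1-S^{1/2})/2$.

### 2.2 A lower bound for all classifiers

To see what is possible, let the $\xi_j$ be independent, centred exponential variables, and let each $\delta_j\ge0$. The Bayes rule based on the first $r$ scores has error $\frac12\exp(-\sum_{j\le r}\delta_j)$.

Taking $\delta_1=\dots=\delta_r=\frac12r^{-1/2}$, and the other $\delta_j$ zero, gives error $\frac12\exp(-r^{1/2}/2)$, although $\mathrm{err}_{\rm lin}\ge\frac14$. Here, however, $\mu$ changes with $r$. Our first theorem shows that no fixed model can sustain this performance, whatever the dependence among its scores.

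For $k\ge0$, put $r_k=2^{2^k}$ and $\mathcal B_k=\{r: r_k\le r<r_{k+1}\}$. Proofs are given in the appendix.

**Theorem 2.1.** *If* (2.1) *holds and* $\mathrm{err}_{\rm lin}>0$, *then*

$$\sum_{k=0}^\infty\ \max_{r\in\mathcal B_k}\frac{(\log \mathrm{err}_r)^2}{r}\ \le\ 100\,\{\log(2/\mathrm{err}_{\rm lin})\}^2 .\tag{2.2}$$

*In particular,* $\log\mathrm{err}_r=o(r^{1/2})$ *as* $r\to\infty$.

**Remark 1.** Log-concavity cannot be dropped. Let $(\xi_1,\xi_2)$ be uniform on a circle, let the other scores be independent normal variables, and let $\mu$ be a small nonzero multiple of $\phi_1$. Then $\mathrm{err}_{\rm lin}>0$, but $\mathrm{err}_2=0$, since two distinct circles share at most two points.

### 2.3 Processes that attain the bound

The exponential example depends on the boundary of the support, and on a favourable choice of $\mu$. Neither is needed.

**Theorem 2.2.** *Let $K$ be as in section 2.1, and let $\epsilon>0$. Let $s_1,s_2,\dots$ be positive integers with $s_{k+1}\ge2s_k$, and let $b_k\ge0$ satisfy $\sum_k b_k^2<\infty$. There is a process $Z$ with covariance $K$, satisfying* (2.1), *such that:*

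*(a) $\xi_j=\lambda_jY_j$, where the $Y_j$ are independent $\mathrm N(0,1)$ variables and the random multipliers satisfy $|\lambda_j-1|\le\epsilon$.*

*(b) For every $\mu$, $\mathrm{err}_{\rm lin}=0$ if and only if $S=\infty$.*

*(c) For every $\mu\ne0$, and all $k$ sufficiently large (depending on $\mu$), a rule based on one linear or quadratic function of the first $s_k$ principal component scores has error at most $\exp(-b_k\,s_k^{1/2})$.*

The rules in (c) use the true distributions, as they would with infinite training samples. Thus linear methods obey the same dichotomy for this process as for a Gaussian one, while quadratic methods escape it. Together the two theorems give the following result.

**Corollary 2.3.** *Consider models that satisfy* (2.1) *and have* $\mathrm{err}_{\rm lin}>0$.

*(a) Given $a_k\ge0$, some model has $\max_{r\in\mathcal B_k}r^{-1}(\log\mathrm{err}_r)^2\ge a_k$ for all large $k$ if and only if $\sum_ka_k<\infty$.*

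*(b) Given $c_r>0$, some model has $\mathrm{err}_r\le\exp(-c_r\,r^{1/2})$ for infinitely many $r$ if and only if $\liminf c_r=0$.*

*(c) For each $\gamma>\frac12$, some model has $\mathrm{err}_r\le\exp\{-r^{1/2}(\log r)^{-\gamma}\}$ for all large $r$. For no $c>0$ does a model have $\mathrm{err}_r\le\exp\{-c\,r^{1/2}(\log\log r)^{-1/2}\}$ for all large $r$.*

Parts (a) and (b) are exact. Part (c), where the rate must hold at every large $r$, leaves a logarithmic gap that we have not closed.

## 3 Further theoretical properties

Theorem 2.1 follows from an inequality that links different dimensions. Let $\rho$ be a density on $\mathbb R^p$, and let $\rho_n$ be the marginal density of the first $n$ coordinates. For $h\in\mathbb R^p$, with first $n$ coordinates $h^{(n)}$, define the affinity

$$B_n(h)=\int\{\rho_n(x)\,\rho_n(x+h^{(n)})\}^{1/2}\,dx .$$

**Theorem 3.1.** *Let $\rho$ be log-concave, and suppose that every half-space rule for discriminating between $\rho$ and $\rho(\cdot-h)$ has error at least $\alpha>0$. Then there are numbers*

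$$\log(1/\alpha)\ge J_0\ge J_1\ge\dots\ge J_p\ge0$$

*such that, whenever $0\le m<n\le p$ and $0<\eta<1$,*

$$-\log B_n\{(1-\eta)h\}\le m\log(1/\eta)+2J_m+\{2(n-m)(J_m-J_n)\}^{1/2}.\tag{3.1}$$

The number $J_m$ is the part of the budget that remains after $m$ coordinates. The square root in (3.1) involves only the decrement $J_m-J_n$, and decrements over disjoint ranges add up to at most $J_0$.

The term $m\log(1/\eta)$ is the price of conditioning on the first $m$ coordinates. It is negligible when $m$ is much smaller than $n^{1/2}$, which explains the doubly exponential ranges in (2.2).

## 4 Conclusion

For Gaussian populations differing in location, additional projections do not reduce classification error. For log-concave populations they can reduce it to zero, even when the scores are within a factor $1\pm\epsilon$ of Gaussian ones. However, unless linear classifiers are themselves asymptotically perfect, the logarithm of the error is $o(r^{1/2})$, and no smaller order is valid for all such models. Equivalently, as $e\to0$, the number of projections needed to reach error $e$ is of strictly larger order than $(\log e)^2$.

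## A Appendix: Theoretical details

### A.1 Proofs of the lower bounds

For nonnegative functions $g_0$ and $g_1$, put

$$(g_0\star g_1)(w)=\sup_{x+y=2w}\{g_0(x)g_1(y)\}^{1/2}.$$

We use two classical facts (Prékopa, 1973). Marginals of log-concave functions are log-concave, and the Prékopa–Leindler inequality gives $\int g_0\star g_1\ge(\int g_0\int g_1)^{1/2}$.

Dar's inequality (arXiv:2612.29265) states that, if $A_0,A_1\subset\mathbb R^d$ are bounded convex sets of positive volume and $M=\sup_z|A_0\cap(A_1-z)|$, then

$$|A_0+A_1|^{1/d}\ge M^{1/d}+(|A_0|\,|A_1|/M)^{1/d}.\tag{A.1}$$

Put $V=(|A_0||A_1|)^{1/2}$ and $\bar A=\frac12(A_0+A_1)$. Then (A.1) reads $(|\bar A|/V)^{1/d}\ge\cosh\{d^{-1}\log(V/M)\}$. For $x\ge0$ we have $\cosh\{(2x)^{1/2}+x\}\ge(1+x)\cosh x\ge e^x$. Therefore

$$\log(V/M)\le\omega_d\{\log(|\bar A|/V)\},\qquad\text{where }\ \omega_d(x)=(2dx)^{1/2}+x .\tag{A.2}$$

The function $\omega_d$ is increasing and concave, and $\omega_{dN}(Nx)=N\omega_d(x)$.

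Inequality (A.2) does not say which translation gives the overlap $M$. The next lemma lets us prescribe it. The proof passes between volumes and entropies by means of typical sets, a standard device; see for example Costa and Cover (1984).

**Lemma A.1.** *For $i=0,1$, let $f_i$ and $g_i$ be integrable log-concave functions on $\mathbb R^d$. Let $\pi_i$ be a probability density with mean $a_i$, under which $\log\pi_i$, $\log f_i$ and $\log g_i$ are integrable. Put $D_f=\frac12\sum_i\int\pi_i\log(\pi_i/f_i)$, define $D_g$ in the same way, and let $z=a_1-a_0$. Then*

$$-\log\int\{f_0(x)f_1(x+z)\}^{1/2}dx\ \le\ D_f+\omega_d\Big(D_g+\log\int g_0\star g_1\Big).$$

*Proof.* Since $\int\pi_i\log(\pi_i/g_i)\ge-\log\int g_i$, the Prékopa–Leindler inequality shows that the argument of $\omega_d$ is nonnegative. Put $H=-\frac12\sum_i\int\pi_i\log\pi_i$ and $B(y)=\int\{f_0(x)f_1(x+y)\}^{1/2}dx$. The function $B$ is continuous and log-concave.

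Fix $\epsilon>0$. Let $A_i$ be the set of $(x_1,\dots,x_N)\in(\mathbb R^d)^N$ for which

$$\Big|\frac1N\sum_jx_j-a_i\Big|\le\epsilon,\quad \frac1N\sum_j\log f_i(x_j)\ge\int\pi_i\log f_i-\epsilon,\quad\frac1N\sum_j\log g_i(x_j)\ge\int\pi_i\log g_i-\epsilon .$$

This set is convex. It is bounded, because $f_i$ is bounded and tends to zero at infinity.

By the law of large numbers, for large $N$ and with probability at least $\frac12$, a sample of size $N$ from $\pi_i$ lies in $A_i$ and has joint density at most $\exp\{N(\int\pi_i\log\pi_i+\epsilon)\}$. Hence

$$V\ge\tfrac12\,e^{N(H-\epsilon)}.$$

For $w\in\bar A$ we have $\prod_j(g_0\star g_1)(w_j)\ge e^{-N(H+D_g+\epsilon)}$. Integrating over $\bar A$ gives

$$|\bar A|\le e^{N(H+D_g+\epsilon)}\Big(\int g_0\star g_1\Big)^N .$$

Likewise, for any translation $y=(y_1,\dots,y_N)$, with average $\bar y$,

$$|A_0\cap(A_1-y)|\le e^{N(H+D_f+\epsilon)}\prod_jB(y_j)\le e^{N(H+D_f+\epsilon)}B(\bar y)^N .$$

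This intersection is empty unless $|\bar y-z|\le2\epsilon$.

Insert the three bounds in (A.2), in dimension $dN$. Dividing by $N$ and letting $N\to\infty$, we obtain

$$-D_f-2\epsilon-\log\sup_{|y-z|\le2\epsilon}B(y)\le\omega_d\Big(D_g+\log\int g_0\star g_1+2\epsilon\Big).$$

Now let $\epsilon\to0$. □

**Proof of Theorem 3.1.**

*Step 1: Smoothing.* Convolve $\rho$ with the $\mathrm N(0,\epsilon I)$ density, multiply by $\exp(-\epsilon|x|^2/2)$ and normalise. The resulting densities converge to $\rho$ in $L_1$ as $\epsilon\to0$. Hence the affinities converge, and the errors of half-space rules converge uniformly. Bounded sequences of the numbers $J_m$ have convergent subsequences. It therefore suffices to treat $\rho=e^{-U}$, where $U$ is smooth and its Hessian lies between two positive multiples of the identity.

*Step 2: Definition of $J_m$.* We apply the operation $\star$ to oppositely tilted marginals of $\rho$. Bobkov and Ledoux (2000) used related perturbations to derive variance inequalities from the Prékopa–Leindler inequality.

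For $t\in\mathbb R^p$ and $x\in\mathbb R^m$, define

$$\rho_m^t(x)=\int_{\mathbb R^{p-m}}\rho(x,v)\,e^{2t\cdot(x,v)}\,dv,\qquad T_m^t=\rho_m^{-t}\star\rho_m^t,$$

$$F_m(t)=\log\int T_m^t,\qquad J_m=\sup_t\{t\cdot h-F_m(t)\}.$$

Here $\mathbb R^0$ is a single point of unit mass. Log-concavity gives $T_m^0=\rho_m$. Thus $F_m(0)=0$ and $J_m\ge0$.

If $m<n$ and $x+y=2w$ in $\mathbb R^m$, then

$$T_n^t(w,\cdot)\ge\rho_n^{-t}(x,\cdot)\star\rho_n^t(y,\cdot).\tag{A.3}$$

The Prékopa–Leindler inequality therefore gives $\int T_n^t(w,u)\,du\ge T_m^t(w)$. It follows that $F_n\ge F_m$ and $J_n\le J_m$.

By Markov's inequality, the half-space rule $\{t\cdot x>c\}$ has error at most $\frac12(\rho_0^te^{-2c}+\rho_0^{-t}e^{2c-2t\cdot h})$. The minimum of this over $c$ is $\exp\{F_0(t)-t\cdot h\}$. Hence $J_0\le\log(1/\alpha)$.

*Step 3: A random displacement with mean $h$.* Fix $m<n$. The Hessian bounds imply that $\rho_m^t$ is strongly log-concave and that, for positive constants $c$ and $C$,

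$$-C(1+|t|^2+|x|^2)\le\log\rho_m^t(x)\le C(1+|t|^2)-c|x|^2 .$$

Consequently the supremum defining $T_m^t(w)$ is attained at a unique pair $(x_w,y_w)$, of size $O(1+|w|+|t|)$, and $\log T_m^t$ satisfies bounds of the same form.

Let $P_w$ and $Q_w$ be the laws on $\mathbb R^{p-m}$ with respective densities

$$\rho(x_w,v)\,e^{-2t\cdot(x_w,v)}/\rho_m^{-t}(x_w),\qquad\rho(y_w,v)\,e^{2t\cdot(y_w,v)}/\rho_m^t(y_w).$$

Put

$$z_w=\Big(y_w-x_w,\ \int v\,dQ_w-\int v\,dP_w\Big)\in\mathbb R^p .$$

The Hessian bounds also give $|z_w|=O(1+|w|+|t|)$. These estimates justify the differentiation and the expectations below.

By the envelope theorem, $\nabla_t\log T_m^t(w)=z_w$. Therefore $\nabla F_m(t)=E(z_W)$, where $W$ has density $T_m^t\,e^{-F_m(t)}$.

Since $\rho>0$ everywhere, $F_0$ grows superlinearly, and so do $F_m$ and $F_n$. From now on let $t$ attain the supremum defining $J_m$, and let $s$ attain that defining $J_n$. Then

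$$E(z_W)=h.\tag{A.4}$$

Put $c(w)=t\cdot z_w-\log T_m^t(w)$, and let $H$ be the differential entropy of $W$. By (A.4),

$$E\,c(W)=H+J_m.\tag{A.5}$$

*Step 4: The coordinates from $m+1$ to $n$.* For each $w$ we apply Lemma A.1 in dimension $n-m$. Let $\pi_0$ and $\pi_1$ be the marginals of $P_w$ and $Q_w$ on these coordinates, and take

$$f_0=\rho_n(x_w,\cdot),\quad f_1=\rho_n(y_w,\cdot),\quad g_0=\rho_n^{-s}(x_w,\cdot),\quad g_1=\rho_n^s(y_w,\cdot).$$

By the log-sum inequality, $D_f$ and $D_g$ are at most the corresponding quantities computed before the last $p-n$ coordinates are integrated out. Those quantities can be read from the densities of $P_w$ and $Q_w$, giving

$$D_f\le c(w),\qquad D_g\le c(w)-s\cdot z_w .$$

Also $D_f\ge-\frac12\log\{\rho_m(x_w)\rho_m(y_w)\}\ge-\log\rho_m(w)$, so that

$$\log\rho_m(w)\ge-c(w).\tag{A.6}$$

By (A.3), the argument of $\omega_{n-m}$ in the lemma is at most

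$$\Delta(w)=\log\frac{\int T_n^s(w,u)\,du}{T_m^t(w)}+(t-s)\cdot z_w .$$

In particular $\Delta(w)\ge0$. Jensen's inequality and (A.4) give

$$E\,\Delta(W)\le F_n(s)-F_m(t)+(t-s)\cdot h=J_m-J_n.\tag{A.7}$$

For $x\in\mathbb R^m$ and $z\in\mathbb R^p$, define

$$G(x,z)=\int_{\mathbb R^{n-m}}\big[\rho_n(x,u)\,\rho_n\{(x,u)+z^{(n)}\}\big]^{1/2}du .$$

This function is jointly log-concave in $(x,z)$. The lemma asserts that $-\log G(x_w,z_w)\le c(w)+\omega_{n-m}\{\Delta(w)\}$.

Take expectations, using convexity of $-\log G$ and concavity of $\omega_{n-m}$. With $\bar x=E(x_W)$, results (A.4), (A.5) and (A.7) yield

$$-\log G(\bar x,h)\le H+J_m+\omega_{n-m}(J_m-J_n).\tag{A.8}$$

*Step 5: The first $m$ coordinates.* Since $G(x,0)=\rho_m(x)$, log-concavity gives

$$G\{(1-\eta)\bar x+\eta x,\,(1-\eta)h\}\ge G(\bar x,h)^{1-\eta}\rho_m(x)^\eta .$$

Integrating over $x$, we obtain

$$B_n\{(1-\eta)h\}\ge\eta^m\,G(\bar x,h)^{1-\eta}\int\rho_m^\eta .$$

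By Jensen's inequality, (A.6) and (A.5),

$$\log\int\rho_m^\eta\ge H+\eta\,E\log\rho_m(W)\ge(1-\eta)H-\eta J_m .$$

When the last two bounds are combined with (A.8), the terms in $H$ cancel, leaving

$$-\log B_n\{(1-\eta)h\}\le m\log(1/\eta)+J_m+\omega_{n-m}(J_m-J_n).$$

This implies (3.1), because $J_n\ge0$. □

**Proof of Theorem 2.1.** Put $\alpha=\mathrm{err}_{\rm lin}\le\frac12$, $\ell=\log(2/\alpha)$ and $\eta=\alpha^{3/2}/4$. Then $\ell\ge\log4$ and $\log(1/\eta)\le2\ell$.

We first show that every linear rule has error at least $\alpha/2$ when $\mu$ is replaced by $\mu'=\mu/(1-\eta)$. Scale $\psi$ so that $\langle Z,\psi\rangle$ has unit variance, and put $\nu=\langle\mu,\psi\rangle$. Chebyshev's inequality, applied to the centroid rule, gives $|\nu|\le2\alpha^{-1/2}$. The density of $\langle Z,\psi\rangle$ is at most 1. Replacing $\mu$ by $\mu'$ therefore changes the error of any threshold rule by at most $\frac12|\nu|\eta/(1-\eta)\le\alpha/2$.

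Now fix $k_0$. For each $k\le k_0$, choose $r(k)\in\mathcal B_k$ and any $r(k)$ functions, and let $e_k$ be the Bayes error based on projections onto those functions. It suffices to show that $\sum_{k\le k_0}(\log e_k)^2/r(k)\le100\,\ell^2$.

Consider the indices $k$ in one residue class modulo 3. Form a linearly independent list of functions in successive batches, one for each such $k$. Batch $k$ has $r(k)$ members, chosen so that the list up to and including that batch spans a space containing the functions chosen for $k$.

Let $m_k$ be the number of functions preceding batch $k$, and put $n_k=m_k+r(k)$. Then $m_k=0$ for $k\le2$, and $m_k\le r_{k-2}+r_{k-5}+\dots\le2r_{k-2}$ for $k\ge3$.

Apply Theorem 3.1 to the projections of $Z$ onto the list, with $h$ equal to the vector of projections of $\mu'$. Then $J_0\le\ell$. The decrements $\Delta_k=J_{m_k}-J_{n_k}$ sum to at most $\ell$ over the residue class, and so to at most $3\ell$ over all three classes.

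For any two densities, $\{\int(fg)^{1/2}\}^2\le2\int\min(f,g)$. Hence $e_k\ge\frac14B_{n_k}\{(1-\eta)h\}^2$, and (3.1) gives

$$|\log e_k|\le(4m_k+5)\,\ell+\{8\,r(k)\,\Delta_k\}^{1/2}.$$

Since $r_k=r_{k-2}^4$,

$$\sum_k\frac{(4m_k+5)^2}{r_k}\le25\Big(\frac12+\frac14+\frac1{16}\Big)+\sum_{k\ge3}\frac{(8r_{k-2}+5)^2}{r_{k-2}^4}<26 .$$

Therefore $\sum_k(\log e_k)^2/r(k)\le52\,\ell^2+48\,\ell\le100\,\ell^2$. □

### A.2 Details of the construction

**Proof of Theorem 2.2.** The idea is to encode each score in small changes to the scales of later scores. A scale can be recovered accurately from many coordinates, as in Baxter's (1956) theorem on quadratic variation. The changes must be small enough to preserve log-concavity.

*Step 1: Definition.* Choose $\tilde b_k\ge1/k$ such that $\sum_k\tilde b_k^2<\infty$ and $b_k/\tilde b_k\to0$, and put $c_0=(8\sum_k\tilde b_k^2)^{-1}$. Choose $\kappa\in(0,\frac12)$ such that $\{(1+\kappa)/(1-\kappa)\}^{1/2}\le1+\epsilon$.

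Let $g(u)=(\kappa/\pi)\,\mathrm{sech}(\kappa u)$. This is a probability density, with variance $\sigma_g^2$ say. For $y=(y',y'')\in\mathbb R^N\times\mathbb R^N$, put

$$Q(y)=\tfrac12(|y'|^2-|y''|^2).$$

Let $f_N$ be the density of $Q(y)$ when $y$ has the standard normal density $\varphi_{2N}$, and let $q_N$ be the ordinary convolution of $f_N$ and $g$.

For each pair $i,k\ge1$ such that $N_{ik}=\lfloor2^{-i-2}s_k\rfloor\ge6$, choose a group $\Gamma_{ik}$ of $2N_{ik}$ consecutive integers in $(s_k/2,s_k]$. The groups can be taken disjoint, because these intervals are disjoint and $\sum_i2N_{ik}\le s_k/2$. Every member of $\Gamma_{ik}$ exceeds $i$. Put $a_{ik}=(c_0N_{ik})^{1/2}\,\tilde b_k$.

Generate $\zeta_1,\zeta_2,\dots$ in order. A variable belonging to no group is standard normal and independent of its predecessors. Given its predecessors, the vector $\zeta_\Gamma$ indexed by $\Gamma=\Gamma_{ik}$ has density

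$$\varphi_{2N}(y)\,g\{a\zeta_i-Q(y)\}\big/q_N(a\zeta_i),\qquad N=N_{ik},\quad a=a_{ik}.\tag{A.9}$$

*Step 2: Log-concavity.* Under $\varphi_{2N}$, $Q(y)$ is the inner product of two independent standard normal $N$-vectors. Thus $f_N$ is a mixture of $\mathrm N(0,\sigma^2)$ densities, with $\sigma^2\sim\chi_N^2$.

Let $E_u$ denote expectation after the law of $\sigma$ is reweighted by $\sigma^{-1}\exp(-u^2/2\sigma^2)$. Then

$$(\log f_N)''(u)\ge-E_u(\sigma^{-2})\ge-E_0(\sigma^{-2})=-\beta_N,\qquad\text{where }\beta_N=\frac1{N-3}\le\frac2N .$$

The second inequality holds because $\exp(-u^2/2\sigma^2)$ is a decreasing function of $\sigma^{-2}$.

It follows that $f_N(u-l)\exp(\beta_Nu^2/2)$ is log-convex in $u$ for each $l$. Mixtures of log-convex functions are log-convex, so $(\log q_N)''\ge-\beta_N$.

Up to a constant, the negative log-density of $(\zeta_1,\dots,\zeta_{s_k})$ is

$$\tfrac12|x|^2+\sum_\Gamma\big[\log\cosh\big(\kappa\{ax_i-Q(x_\Gamma)\}\big)+\log q_N(ax_i)\big],$$

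where the sum is over groups contained in $[1,s_k]$. The function $\log\cosh(\kappa\,\cdot)$ is convex and $\kappa$-Lipschitz, the Hessian of $Q$ has norm 1, and the groups are disjoint. Hence the $\log\cosh$ terms together have Hessian at least $-\kappa I$.

For each $i$,

$$\sum_k\beta_{N_{ik}}a_{ik}^2\le2c_0\sum_k\tilde b_k^2=\tfrac14,\tag{A.10}$$

so the $\log q_N$ terms together have Hessian at least $-\frac14I$. The full Hessian is therefore at least $(\frac34-\kappa)I$, and the density is log-concave.

*Step 3: Parts (a) and (b).* Given all preceding variables, each half of a group has density proportional to $\varphi_N(y)\,w(|y|^2/2)$, where $|(\log w)'|\le\kappa$. Its direction is therefore uniform. By monotonicity of likelihood ratios, its length lies stochastically between $(1+\kappa)^{-1/2}\chi_N$ and $(1-\kappa)^{-1/2}\chi_N$.

Using the quantile transform, we can generate the half-group as $\lambda Y$. Here $Y$ is a standard normal vector independent of the past, and $\lambda$ depends only on $|Y|$ and the past, with

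$$(1+\kappa)^{-1/2}\le\lambda\le(1-\kappa)^{-1/2}.$$

Thus the $\zeta_j$ are centred and uncorrelated, and their standard deviations $v_j$ lie in the same interval as $\lambda$.

Put $\xi_j=\zeta_j/v_j$ and $Z=\sum_j\theta_j^{1/2}\xi_j\phi_j$. Then $Z$ has covariance $K$, and (a) holds. Condition (2.1) holds because log-concavity is preserved by linear maps and weak limits, and a log-concave law with nonsingular covariance has a log-concave density (Borell, 1974).

For a uniform unit vector $\Theta$, $E\exp(r\,u\cdot\Theta)$ is nondecreasing in $r\ge0$. Conditioning successively, we find for finitely supported $u$, and then by passage to the limit for all $u\in\ell_2$, that

$$\exp\Big\{\frac{|u|^2}{2(1+\kappa)}\Big\}\le E\,e^{u\cdot\zeta}\le\exp\Big\{\frac{|u|^2}{2(1-\kappa)}\Big\}.\tag{A.11}$$

Any projection $R=\langle Z,\psi\rangle$ with unit variance consequently satisfies $e^{x^2/6}\le E\,e^{xR}\le e^{3x^2/2}$. The Paley–Zygmund inequality gives, for $x>0$,

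$$P(R\ge x/6-x^{-1}\log2)\ge\tfrac14\,e^{-6x^2},$$

and the same bound holds for $-R$.

If $S<\infty$ then $|\langle\mu,\psi\rangle|\le S^{1/2}$. Every threshold rule then has error at least $\frac12\min\{P(R>S^{1/2}),P(R<-S^{1/2})\}$, which is bounded away from zero uniformly in $\psi$. If $S=\infty$ then $\mathrm{err}_{\rm lin}=0$, by the result of Delaigle and Hall quoted in section 2.1. This proves (b).

*Step 4: Part (c).* For a group $\Gamma=\Gamma_{ik}$, put $T(x)=ax_i-Q(x_\Gamma)$. The density $f_N$ is even and has its maximum at zero. By Step 2 and Jensen's inequality,

$$q_N(u)\ge f_N(0)\exp\{-\beta_N(u^2+\sigma_g^2)/2\}.$$

By (A.9) and (A.10), the density of $T(\zeta)$ at $l$ is

$$g(l)\,E\Big\{\frac{f_N(a\zeta_i-l)}{q_N(a\zeta_i)}\Big\}\le g(l)\,e^{\sigma_g^2/6}\,E\,e^{\zeta_i^2/8}.$$

Since $\zeta_i^2\le2Y_i^2$, there is a constant $C$, depending only on $\kappa$, such that

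$$P\{|T(\zeta)|\ge x\}\le Ce^{-\kappa x}.\tag{A.12}$$

Also, by (A.11), $P(u\cdot\zeta\ge x)\le\exp(-x^2/4|u|^2)$ for $x>0$.

After rescaling, the scores of $X$ are $x=\zeta$ under $\Pi_0$ and $x=\zeta+d$ under $\Pi_1$, where $d_j=v_j\delta_j$. Fix $i$ with $d_i\ne0$, and take $k$ so large that $\Gamma=\Gamma_{ik}$ is defined. Put $\tau=a_{ik}|d_i|$. There are two cases.

If $|d_\Gamma|^2\ge\tau$, assign $X$ to $\Pi_1$ when $d_\Gamma\cdot x_\Gamma>\frac12|d_\Gamma|^2$. This linear rule has error at most $e^{-\tau/16}$.

If $|d_\Gamma|^2<\tau$, assign $X$ to $\Pi_1$ when $|T(x)|>\tau/6$. Under $\Pi_0$, (A.12) bounds the error by $Ce^{-\kappa\tau/6}$. Under $\Pi_1$,

$$T(x)=\{ad_i-Q(d_\Gamma)\}+T(\zeta)-\tilde d\cdot\zeta_\Gamma ,$$

where $\tilde d$ is $d_\Gamma$ with the sign of its second half reversed. The term in braces has absolute value at least $\tau/2$. An error therefore requires one of the other two terms to have absolute value at least $\tau/6$. The probability of this is at most $Ce^{-\kappa\tau/6}+2e^{-\tau/144}$.

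In both cases the error is at most $C'e^{-c\tau}$, where $C'$ and $c>0$ depend only on $\kappa$. For large $k$ we have $\tau\ge c'\,\tilde b_k\,s_k^{1/2}$, where $c'>0$ does not depend on $k$. Since $\tilde b_ks_k^{1/2}\to\infty$ and $b_k/\tilde b_k\to0$, part (c) follows. □

**Proof of Corollary 2.3.** The negative assertions follow from (2.2); for (c), note that $\sum_{k\ge1}1/\log\log r_k=\infty$. For the positive assertions, apply Theorem 2.2 with $\mu=\phi_1$, so that $\mathrm{err}_{\rm lin}>0$.

For (a), take $s_k=r_k$ and $b_k=a_k^{1/2}$. For (b), choose $s_k$ with $s_{k+1}\ge 2s_k$ and $c_{s_k}\le2^{-k}$, and take $b_k=c_{s_k}$. For (c), take $s_k=2^k$ and $b_k=2(k\log2)^{-\gamma}$, and use the fact that $\mathrm{err}_r$ is nonincreasing in $r$. □
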